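\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\jy}{\langle y\rangle}
\newcommand{\jx}{\langle \mathbf{x}\rangle}
\newcommand{\ub}{\bar u}
\newcommand{\wt}{\tilde w}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Non-Uniqueness of the State\\ in a Degenerate Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the degenerate elliptic--parabolic system for two incompressible fluids in a homogeneous rectangular reservoir, controlled by the injection rate. We assume that, near zero saturation, the capillary term is $\Delta u^m$ with $m>3$, the fractional flow is linear, and the total mobility has nonzero slope. We construct data for which the problem has two weak solutions. The initial saturation is H\"older continuous, and the time-dependent injection rate is arbitrarily small, with any prescribed finite number of derivatives. Both solutions are H\"older continuous, are smooth for $t>0$, and have bounded pressure gradient. Uniqueness for degenerate two-phase flow is therefore false without a structural condition on the coefficients. We deduce an optimal control problem whose value is not the limit of the values of its non-degenerate regularizations.
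\end{abstract}

\section{Introduction}

This paper concerns the incompressible dead oil isotherm problem
\begin{equation}\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv(g(u)\nabla p) & \text{in } Q_T=\Omega\times(0,T),\\
\dv(d(u)\nabla p)=0 & \text{in } Q_T,\\
\partial_x\varphi(u)=\partial_xp=0 & \text{on } \Gamma_0,\\
u=u_D(t),\quad -d(u)\partial_yp=V(t) & \text{on } \Gamma_\pm,\\
u|_{t=0}=u_0 .
\end{cases}
\end{equation}
Here $\Omega=(0,\frac12)\times(-\frac12,\frac12)$ has impermeable walls $\Gamma_0=\{x=0\}\cup\{x=\frac12\}$, an inlet $\Gamma_-=\{y=-\frac12\}$ and an outlet $\Gamma_+=\{y=\frac12\}$. The unknowns are the reduced saturation $u$ of one phase and the global pressure $p$. The function $g$ is the mobility of that phase, $d$ is the total mobility, and $\varphi'$ is the capillary diffusivity \cite{AKM,CJ,GM}. The injection rate $V$ is the control.

Sidi Ammi and Torres \cite{ST} derived optimality conditions for a variant of \eqref{P} with a term $\partial_tp$ and a distributed control. Their argument rests on the uniform parabolicity of the linearized system. In a reservoir, however, $\varphi'$ vanishes where a phase disappears. A more basic question must then be answered first: does the control determine the state?

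Weak solutions of the degenerate system have been known to exist since \cite{AD,KL}; see also \cite{AKM,CJ,GM}. The uniqueness theorems known to us need extra assumptions. Chen \cite{Chen} requires $\nabla p\in L^\infty$ and an inequality of the type
\begin{equation}\label{chen}
|d(r)-d(s)|^2+\Big|\frac gd(r)-\frac gd(s)\Big|^2\le C(r-s)(\varphi(r)-\varphi(s)).
\end{equation}
The recent theorem of \cite{CKLSZ} concerns a model with non-degenerate mobilities and assumes a Lipschitz chemical potential. Non-uniqueness is known for Darcy flow without capillarity \cite{CFG} and for cross-diffusion systems with opposite drifts \cite{CJSY}. We know of no earlier counterexample for \eqref{P}.

We give one in Theorem~\ref{main}. Suppose that $\varphi(r)=r^m$ with $m>3$ and $g(r)=r\,d(r)$ for small $r$, and that $d'(0)\neq0$. Take $u_0=c_0|\sin\pi y|^\alpha$ with $c_0$ small and $\alpha$ slightly below $2/(m-1)$. For suitable $u_D$ and an arbitrarily small rate $V\ge0$, problem \eqref{P} has a planar solution and a second solution which forms fingers instantly. Both are H\"older continuous, are classical for $t>0$, and satisfy $\nabla p\in L^\infty$. So \eqref{chen} cannot simply be dropped, even for such regular solutions in a homogeneous medium without wells. Theorem~\ref{control} gives a consequence for optimal control.

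Our hypotheses correspond to a capillary pressure with slope of order $r^{m-2}$ at $r=0$. They do not include the Brooks--Corey or van Genuchten curves. We make no claim for $m\le3$, for constant rates, or for the system with $\partial_tp$.

The proof is a cascade from small scales to large ones. A short injection pulse amplifies a perturbation by the Saffman--Taylor instability \cite{SaT}. The amplified perturbation carries a quadratic flux of definite sign. Capillarity spreads the effect of this flux to a much larger scale, where it seeds the next pulse. Quadratic transfer between scales was used for the Navier--Stokes equations by Coiculescu and Palasek \cite{CP}. The sequence ``linear growth, signed quadratic stress, diffusion to the next scale'' is that of Hou, Qin, Song and Zhang \cite{HQSZ}, the closest work in method. The difficulty specific to \eqref{P} is that the diffusion is quasilinear and degenerates exactly where the cascade starts. We handle it with a maximum principle for $\sqrt{\varphi'(\ub)}\,\Delta z$, where $\ub$ is the planar solution and $z$ is an adjoint state. The control is used to stop each amplification at a prescribed size.

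\section{Preliminaries}

\subsection{Notation and Functional Spaces}

We make the following hypotheses.
\begin{description}
\item[(H1)] $d\in C^\infty([0,1])$ is positive and $d'(0)\ne0$; $\varphi,g\in C^1([0,1])$ and $\varphi$ is increasing.
\item[(H2)] There are $m>3$ and $r_0\in(0,1]$ such that $\varphi(r)=r^m$ and $g(r)=r\,d(r)$ on $[0,r_0]$.
\end{description}
For example, $d=1/(1+r)$ and $g=r/(1+r)$ give the monotone phase mobilities $r/(1+r)$ and $(1-r)/(1+r)$.

Let $H^1_\Gamma=\{\zeta\in H^1(\Omega):\zeta=0\text{ on }\Gamma_\pm\}$. A \emph{weak solution} of \eqref{P} is a pair with $0\le u\le1$, $u\in C([0,T];L^2)$, $u(0)=u_0$, $\varphi(u)-\varphi(u_D)\in L^2(0,T;H^1_\Gamma)$ and $p\in L^\infty(0,T;H^1)$, such that for almost every $t$
\begin{gather*}
\langle\partial_tu,\zeta\rangle+\int_\Omega(\nabla\varphi(u)+g(u)\nabla p)\cdot\nabla\zeta=0\qquad\forall\zeta\in H^1_\Gamma,\\
\int_\Omega d(u)\nabla p\cdot\nabla\zeta=V\Big(\int_{\Gamma_-}\zeta-\int_{\Gamma_+}\zeta\Big)\qquad\forall\zeta\in H^1(\Omega).
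\end{gather*}

Since $m>3$, we can fix $\theta>0$ so small that
\[
\alpha:=\frac{2(1-\theta)}{m-1}\quad\text{satisfies}\quad 10\theta\le\min\{\alpha,1-\alpha\}.
\]
Put $\nu=(1-\alpha+\theta)/2$. Then $5\theta\le\nu<\frac12$ and $\alpha+\nu\le1-4\theta$.

We write $\bx=(x,y)$, $\nabla^\perp=(-\partial_y,\partial_x)$ and $\mathbb T_L=\mathbb R/L\mathbb Z$. On a torus, $|y|$ and $|\bx|$ are distances to the origin. We use the weights
\[
\jy=\Big(1+\frac{L^2}{\pi^2}\sin^2\frac{\pi y}L\Big)^{1/2},\qquad \jx=(\langle x\rangle^2+\jy^2)^{1/2},\qquad \varrho=|y|+t^{1/(2\theta)} .
\]
The norm of $L^2(\mathbb T_L^2)$ is $\|\cdot\|$. The operator $\cR=\partial_x^2\Delta^{-1}$ vanishes on constants, is self-adjoint, and has norm at most one. The constants $c,C>0$ never depend on $L$, and $f\asymp h$ means $ch\le f\le Ch$.

\subsection{The Planar Solution}

Fix $0<c_0<r_0$. Let $\ub(y,t)$ be the $1$-periodic solution of the porous medium equation
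\[
\ub_t=(\ub^m)_{yy},\qquad \ub(y,0)=u_0(y):=c_0|\sin\pi y|^\alpha .
\]
For existence, comparison and the Barenblatt solutions we refer to \cite{Vaz}. The diffusivity $a=m\ub^{m-1}$ satisfies
\begin{equation}\label{aeq}
a_t=aa_{yy}+\frac{a_y^2}{m-1}.
\end{equation}

\begin{lemma}\label{planar}
The function $\ub$ is even in $y$ and nondecreasing on $[0,\frac12]$. For $0<t\le1$,
\begin{equation}\label{bg}
\ub\asymp\varrho^\alpha,\qquad a\asymp\varrho^{2-2\theta},\qquad |\partial_t^i\partial_y^j\ub|\le C_{ij}\,\varrho^{\alpha-2\theta i-j}.
\end{equation}
\end{lemma}

\begin{proof}
Symmetry and monotonicity follow from the maximum principle, applied to positive smooth approximations.

For $r>0$, the function $A(t)(r^2+y^2)$ is a supersolution of \eqref{aeq} if $A'=4A^2$. It lies above $a$ initially if $A(0)=Cr^{-2\theta}$, and $A\le2A(0)$ for $t\le cr^{2\theta}$. Taking $r=C\varrho$ gives the upper bound on $a$.

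For $r\le\frac12$, the function $r^{-\alpha}\ub(ry,r^{2\theta}t)$ solves the same equation as $\ub$. It lies above a fixed Barenblatt solution initially supported in $[\frac12,1]$. Hence $\ub(3r/4,t)\ge cr^\alpha$ for $t\le r^{2\theta}$, and $\ub(0,T_1r^{2\theta})\ge cr^\alpha$ for a fixed $T_1\ge2$. Monotonicity now gives $\ub\ge c\varrho^\alpha$.

Finally, rescale in the same way with $r=\varrho(y,t)$. Near the image of $(y,t)$ the equation is uniformly parabolic. The derivative bounds follow from interior estimates when $|y|\le t^{1/(2\theta)}$. Otherwise they follow from estimates up to the initial time, since the rescaled datum is uniformly smooth there \cite{LSU}.
\end{proof}

Given $V$, let $\varsigma(t)=\int_0^tV$. We shall always have $|\varsigma|\le\frac18$, and we always take
\begin{equation}\label{uD}
u_D(t)=\ub(\tfrac12-\varsigma(t),t).
\end{equation}
Then $u=\ub(y-\varsigma(t),t)$, with $\nabla p=(0,-V/d(u))$, solves \eqref{P}.

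\subsection{Existence and Scaling of Perturbed Solutions}

For a solution with values in $[0,r_0]$, write $-d(u)\nabla p=(0,V)+v$ with $v=(v_1,v_2)=\nabla^\perp\psi$ and $\psi|_{\partial\Omega}=0$. With $\mu=1/d$, the two equations in \eqref{P} are equivalent to
\begin{equation}\label{stream}
u_t+Vu_y+v\cdot\nabla u=\Delta u^m,\qquad \dv(\mu(u)\nabla\psi)=-V\partial_x\mu(u).
\end{equation}
We extend $u$ evenly and $\psi$ oddly to $1$-periodic functions of $x$.

\begin{lemma}\label{exist}
Let $t_0>0$, and let $V$ be smooth and vanish on a neighbourhood of $[0,t_0]$. Let $u(t_0)$ be smooth and even in $x$, with values in $(0,c_0]$, and equal to $\ub(t_0)$ near $\Gamma_\pm$. Then \eqref{stream}, with the boundary value \eqref{uD}, has a unique smooth solution on $[t_0,T]$, and $0<u\le c_0$. Away from the initial time, its derivatives are bounded in terms of a positive lower bound for $u$ and the derivatives of $V$.
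\end{lemma}

\begin{proof}
This is the classical non-degenerate theory; compare \cite{AKM}. The compatibility conditions hold, and the maximum principle bounds $u$ above and below. Meyers' estimate \cite{Meyers} bounds $v$ in $L^\infty(0,T;L^q)$ for some $q>2$. The De Giorgi--Nash theorem \cite[Ch.~III]{LSU} then bounds $u$ in a H\"older space. Elliptic and parabolic Schauder estimates, applied alternately to $\psi$ and $u^m$, bound all derivatives. The Leray--Schauder theorem gives existence, and an $L^2$ estimate gives uniqueness.
\end{proof}

We now replace $y$ by $y-\varsigma(t)$, which removes the term $Vu_y$. The domain becomes the torus $\mathbb T_1^2$ cut along the line $\Sigma(t)=\{y=\frac12-\varsigma(t)\}$. The functions $w=u-\ub$ and $\psi$ vanish on $\Sigma(t)$, so they are Lipschitz on the torus. Put
\[
W=V\mu'(0)/\mu(0).
\]
For $\ell>0$, the \emph{frame} $\ell$ is the change of variables
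\[
(u,\ub,w)\mapsto\ell^{-\alpha}(u,\ub,w)(\ell\bx,\ell^{2\theta}t),\qquad
\psi\mapsto\ell^{2\theta-2}\psi(\ell\bx,\ell^{2\theta}t),\qquad
W\mapsto\ell^{2\theta+\alpha-1}W(\ell^{2\theta}t).
\]
We keep the same letters in every frame. The torus has side $L=1/\ell$, and \eqref{aeq} and \eqref{bg} hold with unchanged constants. From now on, $L$ is large and only small times of the original problem are considered. Off $\Sigma$ we have
\begin{gather}
w_t+v\cdot\nabla w=\Delta(aw+G)-\ub_yv_2,\qquad G=u^m-\ub^m-aw,\label{weq}\\
\dv(\mu_\ell\nabla\psi)=-W\partial_x\hat w,\qquad \mu_\ell=\frac{\mu(\ell^\alpha u)}{\mu(0)},\qquad \hat w=\frac{\mu(\ell^\alpha u)-\mu(\ell^\alpha\ub)}{\ell^\alpha\mu'(0)}.\label{peq}
\end{gather}
If $|w|\le\ub/2$, Taylor's formula and \eqref{bg} give
\begin{equation}\label{Gb}
\begin{gathered}
\nabla(aw+G)=A\nabla w+\mathbf c\,w,\qquad A\asymp a,\qquad |\mathbf c|\le Ca/\varrho,\\
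|G|\le C\frac{a\,w^2}{\ub},\qquad |\nabla G|\le C\frac{|w|}{\ub}\,a\Big(|\nabla w|+\frac{|w|}\varrho\Big).
\end{gathered}
\end{equation}

\subsection{Coercive Estimates}

\begin{lemma}\label{energy}
Suppose that $|w|\le\ub/2$. For every time-independent Lipschitz weight $\omega\ge0$,
\begin{multline}\label{en}
\frac d{dt}\|\omega w\|^2+c\|\omega\sqrt a\,\nabla w\|^2\le C\int a\Big(\frac{\omega^2}{\varrho^2}+|\nabla\omega|^2\Big)w^2\\
+2\|\omega w\|\big(\|w\nabla\omega\|_\infty\|v\|+\|\omega\ub_yv_2\|\big).
\end{multline}
Moreover, for $\frac12\le t_0<t\le2$,
\begin{equation}\label{sup}
\|w(t)\|_\infty\le C\sup_{[t_0,t]}(\|w\|+\|v\|)+C\|w(t_0)\|_\infty ,
\end{equation}
and the last term can be omitted if $t-t_0\ge\frac14$.
\end{lemma}

\begin{proof}
For \eqref{en}, test \eqref{weq} with $\omega^2w$ and use \eqref{Gb} and $\dv v=0$.

For $\frac12\le t\le2$ we have $A\ge c$, $|\mathbf c|^2\le CA$ and $|\ub_y|\le C$. Testing with $(w-h)_+$, $h\ge0$, removes the drift and gives
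\[
\frac d{dt}\|(w-h)_+\|^2+c\|\nabla(w-h)_+\|^2\le C\int_{\{w>h\}}\big(w^2+|v|(w-h)\big).
\]
We apply De Giorgi's iteration with the levels $h_i=h(1-2^{-i-1})$. We take $h\ge2\|w(t_0)\|_\infty$ in the first case, and use cut-offs in time in the second. Let $U_i$ be the squared norm of $(w-h_i)_+$ in $L^\infty_tL^2\cap L^2_tH^1$. This space embeds in $L^4_tL^4$ and $L^3_tL^6$, uniformly in $L$. Hence
\[
U_{i+1}\le C^{i+1}h^{-2}\big(U_i^2+\sup\|v\|\,U_i^{3/2}\big),\qquad U_0\le C\sup(\|w\|+\|v\|)^2 .
\]
Thus $U_i\to0$ once $h$ is a large multiple of $\sup(\|w\|+\|v\|)$. The same argument applies to $-w$.
\end{proof}

The next lemma shows that the pressure is almost local. The coefficient $1$ in front of $\|\chi f\|$ will matter.

\begin{lemma}\label{local}
Let $\Psi=\partial_x\Delta^{-1}f$, $1/L\le\kappa\le1$, $0\le\chi\le1$ and $|\nabla\chi|\le\kappa$. Then
\[
\|\chi\nabla\Psi\|\le\|\chi f\|+C\kappa^{2\theta}\|\jy^\nu f\|,\qquad L^{-1}\|\Psi\|\le C\kappa^{2\theta}\|\jy^\nu f\| .
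\]
\end{lemma}

\begin{proof}
Write $f=f_1+f_2$, where $f_1$ contains the $y$-frequencies of size at most $\kappa^{1/2}$. Split $\Psi$ accordingly. The projection $f\mapsto f_1$ has norm at most $C\kappa^{1/4}$ from $L^1_yL^2_x$ to $L^2$. Apply this to the part of $f$ in $\{|y|\le\kappa^{-1/2}\}$, and use the $L^2$ bound for the rest. Since $\nu<\frac12$, we obtain
\[
L^{-1}\|\Psi_1\|\le\|\nabla\Psi_1\|\le\|f_1\|\le C\kappa^{\nu/2}\|\jy^\nu f\| .
\]
Also $\kappa\|\Psi_2\|\le\kappa^{1/2}\|f\|$. Testing $\Delta\Psi_2=\partial_xf_2$ with $\chi^2\Psi_2$ gives
\[
\|\chi\nabla\Psi_2\|^2\le\|\chi f_2\|\|\chi\nabla\Psi_2\|+2\kappa\|\Psi_2\|\big(\|\chi f_2\|+\|\chi\nabla\Psi_2\|\big).
\]
Hence $\|\chi\nabla\Psi_2\|\le\|\chi f_2\|+4\kappa\|\Psi_2\|$. Both claims follow, since $2\theta\le\nu/2\le\frac12$.
\end{proof}

\subsection{Regularity of the Adjoint State}

The adjoint of the linearized diffusion is the backward equation
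\begin{equation}\label{adj}
z_t+a\Delta z=0\qquad\text{on the uncut torus }\mathbb T_L^2 .
\end{equation}
At a given time $t$, put $\cB\zeta=\cR(\ub_y\zeta)$ and
\[
[\zeta]_{j,t}=\max_{0\le i\le j}\big(\|\varrho^{-\nu}\partial_x^i\zeta\|+\|\jy^\alpha\partial_x^i\zeta\|_\infty\big)+\|\sqrt a\,\Delta\zeta\|_\infty .
\]

\begin{lemma}\label{dual}
Let $z$ solve \eqref{adj}, and let $0<s\le t$.
\begin{enumerate}
\item[(a)] $\|\varrho^{-\nu}z(s)\|\le C\|\varrho^{-\nu}z(t)\|$.
\item[(b)] If $t\le1$, then $[z(s)]_{j,s}\le C[z(t)]_{j,t}$.
\item[(c)] If $s\le\frac12$, then $[z(s)]_{j,s}\le C_j\|\jy^{-\nu}z(1)\|$ and $|\nabla z(0,s)|\le C_*\|\jx^{-1}z(1)\|$.
\item[(d)] If $t\le1$, every smooth $\zeta$ satisfies $\|\zeta\|_{C^{1,\theta}}\le C[\zeta]_{0,t}$ and $[\cB\zeta]_{j,t}\le C[\zeta]_{j+2,t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Maximum principles.} The derivatives $\partial_x^iz$ solve \eqref{adj}. The function $N(y,t)=\int z^2dx$ satisfies $N_t+aN_{yy}\ge0$. For $\Xi=\sqrt a\,\Delta z$, a direct computation gives
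\[
\Xi_t+a\Delta\Xi+a_y\Xi_y+\Big(\frac{a_{yy}}2-\frac{a_y^2}{4a}-\frac{a_t}{2a}\Big)\Xi=0 .
\]
By \eqref{aeq}, the bracket equals $-\frac{m+1}{4(m-1)}\,a_y^2/a\le0$. So $\Xi$ also obeys the backward maximum principle. For $t\le1$ we have $a\le C\jy^2$ and $|a_y|\le C\jy$. Therefore $e^{C(1-t)}$ times a fixed power of $\jy$ or $\jx$ is a barrier for $\partial_x^iz$ and $\Xi$. The powers of $\jy$ serve in the same way for $N$.

\emph{Smoothing.} Let $\omega$ be $\jy^{-\nu}$ or $\jx^{-1}$. On $[\frac12,1]$ we have $|\Delta(a\omega^2)|\le C\omega^2$. Testing \eqref{adj} with $\omega^2z$ gives
\begin{equation}\label{den}
\sup_{[1/2,1]}\|\omega z\|^2+\int_{1/2}^1\|\omega\sqrt a\,\nabla z\|^2dt\le C\|\omega z(1)\|^2 .
\end{equation}
Let $R=c\jy^{1-\theta}$. After lengths are divided by $R$, equation \eqref{adj} is uniformly parabolic on $B_R(\bx)\times[\frac12,1]$, with uniformly smooth coefficient. Hence
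\begin{equation}\label{int}
R^{2j}|D^jz(\bx,\tfrac12)|^2\le C_jR^{-2}\int_{1/2}^1\int_{B_R(\bx)}z^2 .
\end{equation}
Both weights are comparable to constants on $B_R(\bx)$, and $R^{-1}\jy^\nu\le C\jy^{-\alpha}$. We use \eqref{int} pointwise, integrated in $x$, and integrated in $\bx$. Together with \eqref{den}, it gives at $t=\frac12$
\begin{equation}\label{half}
\begin{gathered}
{}[z]_{j,1/2}\le C_j\|\jy^{-\nu}z(1)\|,\qquad N\le C\jy^{2\nu}\|\jy^{-\nu}z(1)\|^2,\\
|z|+|\Xi|\le C\jx\,\|\jx^{-1}z(1)\| .
\end{gathered}
\end{equation}

(a) By scaling, take $t=1$ and $\|\jy^{-\nu}z(1)\|=1$. The case $s\ge\frac12$ is \eqref{den}. For $s\le\frac12$, \eqref{half} and the maximum principle give $N\le C\jy^{2\nu}$. As $2\nu<1$, this bounds $\int_{|y|\le2}N\varrho^{-2\nu}dy$. Let $\omega_1(y)\ge0$ be smooth, zero for $|y|\le1$, and equal to $\jy^{-2\nu}$ for $|y|\ge2$. Then
\[
-\frac d{ds}\int N\omega_1\le\int N\,(a\omega_1)_{yy}\le C+C\int N\omega_1 ,
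\]
and Gronwall's lemma concludes.

(b) This follows from (a), applied to $\partial_x^iz$, and from the maximum principles.

(c) The first bound follows from \eqref{half} and (b). For the second, note that $|\Delta\zeta|\le C|y|^{\theta-1}$ implies $\int_{B_r}|\Delta\zeta|\le Cr^{1+\theta}$ for $r\le1$. The usual estimate of the Newtonian potential then gives, for concentric discs,
\begin{equation}\label{pot}
\|\zeta\|_{C^{1,\theta}(B_1)}\le C\sup_{B_2}\big(|\zeta|+\sqrt a\,|\Delta\zeta|\big).
\end{equation}
The last bound in \eqref{half} persists for $s\le\frac12$ by the maximum principles. Apply \eqref{pot} at the origin.

(d) The first bound is \eqref{pot}. Next, $\Delta\cB\zeta=\ub_y\zeta_{xx}$ and $\sqrt a\,|\ub_y|\le C\varrho^{\alpha-\theta}\le C\jy^\alpha$. This controls the last term of $[\cB\zeta]_{j,t}$.

Write the Green function of the torus as $\mathcal G_0+\mathcal G_1$. Here $\mathcal G_0$ is a logarithm truncated to the unit disc, and $|D^2\mathcal G_1|\le C\jx^{-2}$. Then $\cB\zeta=\mathcal G_0*(\ub_y\zeta_{xx})+\partial_x^2\mathcal G_1*(\ub_y\zeta)$. For $q\in\{2,\infty\}$, Young's inequality in $x$ gives
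\[
\|\partial_x^i\cB\zeta(\cdot,y)\|_{L^q_x}\le C\int\langle y-y'\rangle^{-1}\varrho(y')^{\alpha-1}h(y')\,dy',\qquad h=\|\partial_x^i\zeta\|_{L^q_x}+\|\partial_x^{i+2}\zeta\|_{L^q_x}.
\]
Let $[\zeta]_{j+2,t}\le1$ and $i\le j$. For $q=\infty$ we have $h\le2\jy^{-\alpha}$, so the integral is at most $C\jy^{-1}\log(2+|y|)\le C\jy^{-\alpha}$. For $q=2$, write $\varrho^{\alpha-1}h=\varrho^{\alpha+\nu-1}\cdot\varrho^{-\nu}h$. Since $-\frac12<\alpha+\nu-1<0$, this function is bounded in $L^1+L^r$ for some $r\in(1,2)$. Its convolution with $\jy^{-1}$ is therefore bounded in $L^2\cap L^\infty$. Finally, $\varrho^{-\nu}$ is bounded in $L^2+L^\infty$.
\end{proof}

\subsection{Unstable Modes}

In a given frame, put
\[
\lambda=\max\ub_y(\cdot,1),\qquad \eta=\theta/50,\qquad \lambda'=(1-\eta)\lambda .
\]
By Lemma~\ref{planar}, $\lambda\asymp1$ and $|\ub_y(\cdot,1)|\le\lambda$.

\begin{lemma}\label{modes}
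There is a smooth function $Y(\bx,\tau)$, $\tau\ge0$, such that $Z=\partial_xY$ has the following properties.
\begin{enumerate}
\item[(a)] $\partial_\tau Z=-\cR(\ub_y(\cdot,1)Z)$, and $\|\nabla Y\|+\|\nabla Z\|_\infty+\|a(\cdot,1)\Delta Z\|\le Ce^{-\lambda'\tau}$.
\item[(b)] $Z(\cdot,0)\ge c$ on a disc of fixed radius centred at the origin.
\item[(c)] The solution of \eqref{adj} with $z(1)=Z(\cdot,0)$ satisfies $z_y(0,s)\ge c_*>0$ for all $0<s\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=\ub_y(\cdot,1)$. For $k\ge1$, let $\lambda_k$ be the maximum of $\int fe^2\big/\int(e^2+k^{-2}e'^2)$ over $H^1(\mathbb T_L)$. It has a positive maximizer $e_k$, which we normalize by $\max e_k=1$. It satisfies
\begin{equation}\label{eig}
\lambda_k(e_k-k^{-2}e_k'')=fe_k .
\end{equation}
Since $|f'|\le C$, a test function concentrated near the maximum of $f$ gives $\lambda_k\ge\lambda'$ for $k\ge k_0$. Here $k_0$ does not depend on $L$. Let $\mathcal K=\frac{2\pi}L\mathbb Z\cap[k_0,k_0+1]$, so that $\#\mathcal K\asymp L$, and put
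\[
Y=\frac1L\sum_{k\in\mathcal K}e^{-\lambda_k\tau}e_k(y)\frac{\sin kx}k .
\]
The equation in (a) is a restatement of \eqref{eig}.

Fix $R_0\ge\pi$ with $|f|\le\lambda/4$ for $|y|\ge R_0$. There $e_k''\ge e_k/2$. So $e_k$ attains its maximum in $[-R_0,R_0]$, and $e_k\le Ce^{-|y|/2}$. Also $|e_k''|\le Ce_k$. Evaluating at the extrema of $e_k'/e_k$ gives $|e_k'|\le Ce_k$. Hence $e_k\ge c$ on $[-R_0,R_0]$. The bounds in (a) now follow by orthogonality in $x$, and (b) follows as well.

For (c), let $e_k^o(y)=e_k(y)-e_k(-y)$. Since $f$ is odd and nonnegative on $(0,L/2)$,
\[
e_k^o-k^{-2}(e_k^o)''=\lambda_k^{-1}f\,(e_k(y)+e_k(-y))\ge0\quad\text{on }(0,L/2).
\]
The boundary values are zero. The right-hand side is at least $c$ on a subinterval of $(0,R_0)$ of fixed length. Thus $e_k^o\ge0$ on $(0,L/2)$, and $e_k^o\ge c\sin y$ on $[0,\pi]$.

We have $z=L^{-1}\sum_kz_k(y,t)\cos kx$, where $\partial_tz_k+a(z_k''-k^2z_k)=0$ and $z_k(1)=e_k$. As $a$ is even, $z_k^o$ solves the same equation, and it remains nonnegative on $(0,L/2)$. On $[0,\pi]\times(0,1]$ we have $a\le C$, so $ce^{-C(1-t)}\sin y$ is a lower barrier for $z_k^o$. Hence $z_k'(0,s)\ge c$. Summing over $k$ gives (c).
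\end{proof}

\section{Main Results}

\subsection{Non-Uniqueness of the State}

\begin{theorem}\label{main}
Assume (H1) and (H2). Let $T>0$, $\varepsilon_0>0$, $0<c_0<r_0$, and let $j_0\ge1$ be an integer. Let $\alpha<2/(m-1)$ be sufficiently close to $2/(m-1)$, depending on $m$ and $j_0$, and let $u_0=c_0|\sin\pi y|^\alpha$. Then there are $V,u_D\in C^{j_0}([0,T])$, with $V\ge0$, $u_D>0$ and $\|V\|_{C^{j_0}}\le\varepsilon_0$, for which \eqref{P} has two weak solutions with the following properties.
\begin{enumerate}
\item[(i)] The first is independent of $x$. The saturation of the second depends on $x$ at each time of a sequence $t_n\downarrow0$.
\item[(ii)] Both are smooth on $\overline\Omega\times(0,T]$, with $0<u\le c_0$ there.
\item[(iii)] For both, $u$ is H\"older continuous on $\overline{Q}_T$, $\nabla u^{(m+1)/2}\in L^2(Q_T)$, and $\|\nabla p(t)\|_\infty\le CV(t)$.
\end{enumerate}
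\end{theorem}

Adding a dummy variable gives the same result in a three-dimensional box.

The proof relies on a lemma which carries a perturbation from one scale to the next. We first fix two functions. Let $\Theta\in C_c^\infty(0,1)$ satisfy $\Theta\ge0$ and $\int\Theta=1$. In the unscaled variables, let $\xi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le\frac18$ and to $0$ for $|y|\ge\frac14$. We rescale $\xi$ with the frame and put $\wt=\xi w$. This function vanishes near $\Sigma$.

Let $\delta>0$ be small, $\Lambda=\log(1/\delta)$, $t_n=\delta^{2\theta n}$ and $\chi=\min\{1,\delta^{1/2}|\bx|\}$. We say that $(I_n)$ holds if, in the frame $\delta^n$ and at $t=1$,
\[
b:=\Big|\int\wt\,Z(\cdot,0)\Big|\in[\delta^6,\delta^5],\qquad \|\jy^\nu w\|\le C_0b,\qquad \|\chi w\|\le\delta^{\theta/4}b,\qquad \|w\|_\infty\le\delta .
\]

\begin{lemma}\label{step}
Let $C_0\ge4C_*/c_*$, let $\delta$ be small enough depending on $C_0$, and let $n$ be large enough depending on $\delta$. Suppose that a smooth solution, even in $x$, satisfies $(I_n)$. In the frame $\delta^n$, continue it over $1\le t\le\delta^{-2\theta}$ with
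\begin{equation}\label{pulse}
W(t)=K\delta^{-1/2}\Theta\big(\delta^{-1/2}(t-1)\big),\qquad K=\lambda^{-1}\log(\delta/b)\asymp\Lambda .
\end{equation}
Then $|w|\le\ub/2$ and $\|w\|+\|w\|_\infty\le C_\delta$ on this interval, and $(I_{n-1})$ holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{step}]
Constants may now depend on $C_0$, except for $c_*$ and $C_*$. They do not depend on $\delta$ unless written $C_\delta$. The symbol $o(1)$ denotes a quantity which tends to zero as $n\to\infty$ for fixed $\delta$, uniformly in time and in the solution. It can be absorbed in any power of $\delta$.

Steps 1--4 take place in the frame $\ell=\delta^n$. We work on the maximal interval $[1,t^*]\subset[1,\delta^{-2\theta}]$ on which $|w|\le\delta^{1/4}\ub$. Let $I=[1,1+\delta^{1/2}]$ be the pulse interval. Outside $I$ we have $W=0$ and $v=0$. Put $\Psi=\partial_x\Delta^{-1}\wt$.

\medskip\noindent\emph{Step 1: reduction to the torus.} Equation \eqref{peq} gives $\|v\|\le CW\|w\|$. We use \eqref{en} with $\omega=\jy^\nu$, recalling that $|w|\le C\varrho^\alpha$ and $\alpha+\nu<1$. It gives
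\begin{equation}\label{crude}
\sup\|\jy^\nu w\|^2+\int_1^{t^*}\|\jy^\nu\sqrt a\,\nabla w\|^2dt\le C_\delta .
\end{equation}
We claim that
\begin{equation}\label{vel}
\|v+W\nabla^\perp\Psi\|=o(1).
\end{equation}
The function $\psi+W\xi\Psi$ vanishes on $\Sigma$. Use it to test both \eqref{peq} and $\Delta\Psi=\wt_x$. This gives
\[
\|\nabla(\psi+W\xi\Psi)\|\le CW\big(\|\hat w-\wt\|+\|(\mu_\ell-1)\nabla\Psi\|+\|\nabla((1-\xi)\Psi)\|\big).
\]
Let $\chi_1=\min\{1,\ell^{1/2}|y|\}$. On $I$ we have $\ell^\alpha\ub\le C(\ell^{\alpha/2}+\chi_1)$. Therefore
\[
|\mu_\ell-1|+(1-\xi)\le C(\ell^{\alpha/2}+\chi_1),\qquad |\hat w-\wt|\le C(\ell^{\alpha/2}+\chi_1)|w| .
\]
By \eqref{crude}, $\|\chi_1w\|=o(1)$. Lemma~\ref{local} with $\kappa=\ell^{1/2}$ then gives $\|\chi_1\nabla\Psi\|+\|\xi'\Psi\|=o(1)$. This proves \eqref{vel}.

Multiplying \eqref{weq} by $\xi$, we obtain on the whole torus
\begin{equation}\label{tw}
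\wt_t=\Delta(a\wt+\xi G)-\dv(\wt v)+W\ub_y\cR\wt+E,
\end{equation}
where
\[
E=-2\xi'\partial_y(aw+G)-\xi''(aw+G)+\xi'wv_2+(1-\xi)\ub_yv_2-\ub_y(v_2+W\Psi_x).
\]
On the support of $1-\xi$ we have $\varrho\asymp\jy\asymp1/\ell$. There $a(\varrho^{-2}+|\xi'|^2+|\xi''|)\le C\ell^{2\theta}$ and $\jy^\nu(|\ub_y|+\ell|w|)\le C\ell^{4\theta}$. Together with \eqref{Gb}, \eqref{crude} and \eqref{vel}, this gives the first of the bounds
\begin{equation}\label{far}
\int_1^{t^*}\|\varrho^\nu E\|\,dt=o(1),\qquad \|\varrho^\nu(1-\xi)w\|\le Cb .
\end{equation}
For the second, take $\omega=(1-\xi)\jy^\nu$ in \eqref{en}. The right-hand side is then $o(1)$.

\medskip\noindent\emph{Step 2: upper bounds during the pulse.} Put $\tau(t)=\int_1^tW$ and $M=be^{\lambda\tau}$. By the choice of $K$, we have $M\le\delta$ and $e^{\lambda K}\le\delta^{-5}$. On $I$,
\[
|\ub_y|\le\lambda+C\delta^{1/2},\qquad \|v\|\le W\|w\|+o(1).
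\]
So \eqref{en} with $\omega=1$ gives
\[
\frac d{dt}\|w\|\le\big(C+(\lambda+C\delta^{1/2})W\big)\|w\|+o(1).
\]
Since $K\delta^{1/2}\le1$, we get $\|w\|\le CM$. With $\omega=\jy^\nu$, we get $\frac d{dt}\|\omega w\|\le C\|\omega w\|+CWM$. Thus
\begin{equation}\label{up}
\|\jy^\nu w\|\le CM\le C\delta\qquad\text{for }t\le2 .
\end{equation}

Next take $\omega=\chi$ and $\kappa=\delta^{1/2}$. We have $a|\nabla\chi|^2\le C\kappa^{2\theta}$ and $|w\nabla\chi|\le C\kappa^{1-\alpha}$. By \eqref{vel} and Lemma~\ref{local},
\[
\|\chi v\|\le W\big(\|\chi w\|+C\kappa^{2\theta}M\big)+o(1).
\]
Hence $X=\|\chi w\|^2+\kappa^{2\theta}M^2$ satisfies $X'\le\big(C+2(\lambda+C\kappa^\theta)W\big)X$. Since $K\kappa^\theta\le1$, it follows from $(I_n)$ and Lemma~\ref{local} that
\begin{equation}\label{tail}
\|\chi w\|+\|\chi\nabla\Psi\|\le C\delta^{\theta/4}M\qquad\text{on }I .
\end{equation}
Finally, \eqref{sup} gives $\|w\|_\infty\le C\delta^{1/2}\Lambda$ for $t\le2$. This is much smaller than $\delta^{1/4}\ub$, so $t^*>2$.

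\medskip\noindent\emph{Step 3: lower bound for the flux.} Let $Z=Z(\cdot,\tau(t))$. By \eqref{tw} and Lemma~\ref{modes}(a),
\[
\frac d{dt}\int\wt Z=\int\Big((a\wt+\xi G)\Delta Z+\wt\,v\cdot\nabla Z+W\big(\ub_y(t)-\ub_y(1)\big)Z\,\cR\wt+EZ\Big).
\]
On $I$, the first three terms contribute at most $Cbe^{\eta\lambda\tau}(1+\delta^{1/2}W)$. So $\int\wt Z$ varies over $I$ by at most $Cb\,\delta^{1/2-5\eta}\Lambda+o(1)\le b/2$. Since $\int\wt Z=\int\nabla\Psi\cdot\nabla Y$, we obtain $\|\nabla\Psi\|\ge cbe^{\lambda'\tau}$. Therefore
\begin{equation}\label{flux}
\cF:=\int_IW\|\nabla\Psi\|^2dt\ge cb^2(e^{2\lambda'K}-1)\ge c\,\delta^{2+10\eta}.
\end{equation}

\medskip\noindent\emph{Step 4: the evolution after the pulse.} If $z$ solves \eqref{adj} on $[s,t]$, then \eqref{tw} gives
\begin{equation}\label{id}
\int\wt z\,\Big|_s^t=\int_s^t\!\int\big(\xi G\Delta z+\wt\,v\cdot\nabla z+W\wt\,\cB z+Ez\big).
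\end{equation}
Suppose that $W=0$ on $[s,t]$ and $t\le2s$. Rescale so that $t=1$, and integrate by parts once. Using \eqref{Gb}, \eqref{en} and \eqref{den}, we find the scale-invariant bound
\begin{equation}\label{dy}
\Big|\int_s^t\!\int\xi G\Delta z\Big|\le C\sup_{[s,t]}\|w/\ub\|_\infty\,\|\varrho^\nu w(s)\|\,\|\varrho^{-\nu}z(t)\| .
\end{equation}
Now apply \eqref{id} on $[1+\delta^{1/2},t]$, for $t\le t^*$, and divide this interval into at most $C\Lambda$ dyadic pieces. By Lemma~\ref{dual}(a), \eqref{far}, \eqref{up} and \eqref{dy},
\[
\sup_{[1,t^*]}\|\varrho^\nu w\|\le C\delta+C\delta^{1/4}\Lambda\sup_{[1,t^*]}\|\varrho^\nu w\| .
\]
Hence
\begin{equation}\label{free}
\|\varrho^\nu w\|\le C\delta\qquad\text{on }[1,t^*].
\end{equation}
If $W=0$ on $[3t/4,t]$, the second form of \eqref{sup} gives, after scaling,
\begin{equation}\label{sup2}
t^{-\alpha/(2\theta)}\|w(t)\|_\infty+\|w(t)/\ub(t)\|_\infty\le Ct^{-(1+\alpha+\nu)/(2\theta)}\sup_{[3t/4,t]}\|\varrho^\nu w\| .
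\end{equation}
So $|w|\le C\delta\ub$ for $t\ge2$, and $t^*=\delta^{-2\theta}$. This proves the pointwise and $L^2$ bounds of the lemma.

\medskip\noindent\emph{Step 5: the linear term at the larger scale.} We pass to the frame $\delta^{n-1}$, in which \eqref{id}, \eqref{dy} and \eqref{sup2} keep their form. The time interval is now $[t_*,1]$ with $t_*=\delta^{2\theta}$, and the pulse interval, still called $I$, lies in $[t_*,\frac14]$.

The change of frame multiplies $\|w\|$ and $\|\nabla\Psi\|$ by $\delta^{1+\alpha}$, $\|\varrho^\nu w\|$ by $\delta^{1+\alpha+\nu}$, and $W\,dt$ by $\delta^{1-\alpha}$. Put $\cE=\delta^{5+\alpha}$ and $\chi_*=\min\{1,\delta^{-1/2}|\bx|\}$. The estimates above become
\begin{gather}
\int_IW\le C\delta^{1-\alpha}\Lambda,\qquad c\,\delta^{10\eta}\cE\le\cF\le\int_IW\|w\|^2\le C\cE,\label{o1}\\
\int_IW\|\chi_*w\|\|\chi_*\nabla\Psi\|\le C\delta^{\theta/2}\cE,\label{o2}\\
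\|\varrho^\nu w\|^2\le C\delta^\theta\cE,\qquad \|\varrho^\nu w(t_*)\|+\|\varrho^\nu(1-\xi)w\|\le C\delta\cE .\label{o3}
\end{gather}

Let $z$ solve \eqref{adj} on $[t_*,t]$, with $t\le\frac12$ and $[z(t)]_{0,t}\le1$. By Lemma~\ref{dual}(b), $[z(s)]_{0,s}\le C$ for $s\le t$. Since $1-\theta-\alpha=2\nu-2\theta$ and $\varrho^{2\theta}\ge s$, \eqref{Gb} gives
\[
|G\Delta z|\le Cw^2\frac{\sqrt a}{\ub}\le Cw^2\varrho^{1-\theta-\alpha}\le\frac Cs\,\varrho^{2\nu}w^2 .
\]
Thus, by \eqref{o3} and \eqref{far},
\begin{equation}\label{err}
\Big|\int\wt z(t_*)\Big|+\int_{t_*}^t\!\int\big(|G\Delta z|+|Ez|\big)\le C\Lambda\delta^\theta\cE .
\end{equation}
By Lemma~\ref{dual}(d) and \eqref{o1}, the term $\wt\,v\cdot\nabla z$ contributes at most $C\cE$ to \eqref{id}.

It remains to treat $W\wt\,\cB z$, the term responsible for the exponential growth. Put
\[
S_j=\sup\Big\{\Big|\int\wt(t)\zeta\Big| : t\in I,\ [\zeta]_{j,t}\le1\Big\}.
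\]
By \eqref{o3}, $S_0\le1$. Apply \eqref{id} on $[t_*,t]$ with $z(t)=\zeta$. Lemma~\ref{dual}(b),(d) and the bounds just obtained give
\[
S_{j+2}\le C_j\big(\cE+\delta^{1-\alpha}\Lambda\,S_j\big).
\]
Fix an integer $J$ with $J(1-\alpha)\ge7$. After $J$ iterations,
\begin{equation}\label{SJ}
S_{2J}\le C(\cE+\delta^7\Lambda^J)\le C\cE .
\end{equation}

\medskip\noindent\emph{Step 6: the new perturbation.} Let $\|\jy^{-\nu}\zeta\|\le1$, and let $z$ solve \eqref{adj} with $z(1)=\zeta$. We apply \eqref{id} on $[t_*,1]$.

On $[\frac12,1]$, \eqref{sup2} and \eqref{o3} give $\|w/\ub\|_\infty\le C(\delta^\theta\cE)^{1/2}$. By \eqref{dy}, this interval contributes at most $C\delta^\theta\cE$.

On $[t_*,\frac12]$, Lemma~\ref{dual}(c) gives $[z(s)]_{2J+2,s}\le C$. So \eqref{err} applies. By \eqref{SJ} and Lemma~\ref{dual}(d), the term $W\wt\,\cB z$ contributes at most $C\delta^{1-\alpha}\Lambda\cE$.

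In the remaining term we replace $v$ by $-W\nabla^\perp\Psi$, using \eqref{vel}. By Lemma~\ref{dual}(d),
\[
|\nabla z(\bx,s)-\nabla z(0,s)|\le C(\delta^{\theta/2}+\chi_*^2).
\]
By \eqref{o1} and \eqref{o2}, we may therefore replace $\nabla z$ by $\nabla z(0,s)$, at the cost $C\delta^{\theta/2}\cE$. Now $\int\wt\,\Psi_y=0$, because $\wt$ is even and $\Psi$ is odd in $x$. Also $\int\wt\,\Psi_x=\|\nabla\Psi\|^2$.

Collecting terms, we have for every $\zeta$
\begin{equation}\label{key}
\Big|\int\wt(1)\zeta+\int_IW\|\nabla\Psi\|^2z_y(0,s)\,ds\Big|\le C\delta^{\theta/2}\cE\,\|\jy^{-\nu}\zeta\| .
\end{equation}
Since $10\eta=\theta/5$, \eqref{o1} gives $\delta^{\theta/2}\cE\le C\delta^{3\theta/10}\cF$.

First take $\zeta=Z(\cdot,0)$, the function of Lemma~\ref{modes} for the present frame. By Lemmas~\ref{modes}(c) and~\ref{dual}(c), the new value $b'$ of $b$ satisfies $c_*\cF/2\le b'\le C\cF$. By \eqref{o1}, and since $0<\alpha<1-10\eta$, we get $b'\in[\delta^6,\delta^5]$.

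Next take arbitrary $\zeta$. Lemma~\ref{dual}(c), \eqref{key} and the bound on $(1-\xi)w$ in \eqref{o3} give
\[
\|\jy^\nu w(1)\|\le2C_*\cF\le C_0b' .
\]
Then take $\zeta=\chi\zeta'$ with $\|\zeta'\|\le1$. As $\chi\le C\delta^{1/2}\jx$, the same three facts give
\[
\|\chi w(1)\|\le C(\delta^{1/2}+\delta^{3\theta/10})\cF\le\delta^{\theta/4}b' .
\]
Finally, $\|w(1)\|_\infty\le C(\delta^\theta\cE)^{1/2}\le\delta$ by \eqref{sup2}. So $(I_{n-1})$ holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\theta$ so small that, in addition, $(1-\alpha)/(2\theta)>j_0+2$. Fix a smooth bump $\zeta_0\ge0$, even in $x$ and supported in the disc of Lemma~\ref{modes}(b). If $C_0$ is large and $\delta$ is small, then in every frame $\delta^N$, with $N$ large, a suitable multiple of $\zeta_0$ satisfies $(I_N)$ with $b=\delta^5$. Fix such $C_0$ and $\delta$, and let $n_0$ be large.

\emph{Finite cascades.} For $N>n_0$, start at the time $t_N$ from $\ub(t_N)$ plus this bump. Apply Lemma~\ref{step} for $n=N,N-1,\dots,n_0+1$. Set the rate equal to zero before $t_N$ and after $t_{n_0}$. Lemma~\ref{exist} gives a smooth solution $u^N$ on $[t_N,T]$, with a rate $V^N$ made of the pulses \eqref{pulse}. Their strengths $K_n^N$ lie in a fixed compact interval. In the unscaled variables, the $n$-th pulse lies in $[t_n,2t_n]$ and satisfies
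\[
\Big|\frac{d^jV^N}{dt^j}\Big|\le C_{j,\delta}\;t_n^{\frac{1-\alpha}{2\theta}-1-j}.
\]
For large $n_0$ we thus have $\|V^N\|_{C^{j_0}}\le\varepsilon_0$ and $|\varsigma|\le\frac18$, as required.

\emph{Passage to the limit.} Choose a subsequence along which $K_n^N$ converges for every $n$. Then $V^N\to V$ in $C^{j_0}([0,T])$, and smoothly away from $t=0$. Define $u_D$ by \eqref{uD}. It is positive and belongs to $C^{j_0}([0,T])$ by Lemma~\ref{planar}.

In the moving coordinates, $u^N\ge\ub/2$ up to the time $t_{n_0}$. Afterwards, the minimum principle keeps $u^N$ bounded below. By Lemma~\ref{exist}, a further subsequence converges smoothly on $\overline\Omega\times[t,T]$, for every $t>0$, to a solution $u$ with the data $V$ and $u_D$.

The bounds of Lemma~\ref{step} pass to the limit. In the unscaled variables they give
\[
\|w(t)\|_\infty\le C_\delta\,t^{\alpha/(2\theta)}\qquad\text{for }t\le t_{n_0}.
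\]
So $u$ attains $u_0$ uniformly. The inequality $b\ge\delta^6$ holds for the limit at every $t_n$ with $n\geq n_0$. Since $Z$ has zero mean in $x$, $u(t_n)$ depends on $x$. Together with the planar solution, this proves (i) and (ii).

The rate $V$ has a constant sign. If this sign is negative, we replace $y$ by $-y$, which preserves $u_0$ and reverses $V$.

\emph{Regularity at the initial time.} In the frame $\delta^n$, for $\frac12\le t\le\delta^{-2\theta}$, the function $w$ is bounded in $L^2\cap L^\infty$ uniformly in $n$. By Meyers' estimate, $v$ is then bounded in $L^q$ for some $q>2$. Consider \eqref{weq}, in the linear form given by \eqref{Gb}, on cylinders of radius $c\sqrt a$ centred in $\{|y|\le L/4\}$. After lengths are divided by the radius, the equation is uniformly parabolic, with drift and source bounded in $L^\infty_tL^q$. By \cite[Ch.~III, \S10]{LSU}, $w$ is bounded in $C^\gamma$ on $[1,\delta^{-2\theta}]$, for some $\gamma\in(0,\alpha]$ independent of $n$.

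Scaling back shows that $w$ is H\"older continuous up to $t=0$ for $|y|\le\frac14$. For $|y|\ge\frac18$ the unscaled equation is uniformly parabolic up to $t=0$, and the same theorem applies directly. So $u$ is H\"older continuous on $\overline Q_T$. The Schauder estimate for $\psi$ in \eqref{stream} now gives $\|\nabla p(t)\|_\infty\le CV(t)$.

Finally, testing the first equation with $u-u_D$ gives
\[
\frac12\frac d{dt}\int_\Omega(u-u_D)^2+m\int_\Omega u^{m-1}|\nabla u|^2=-u_D'\int_\Omega(u-u_D).
\]
Integrating over $[s,T]$ and letting $s\to0$, we obtain $\nabla u^{(m+1)/2}\in L^2(Q_T)$. This applies to the planar solution too. Hence both are weak solutions, and (iii) holds.
\end{proof}

\subsection{A Consequence for Optimal Control}

A natural way to extend optimality conditions such as those of \cite{ST} to the degenerate case is to replace $\varphi(r)$ by $\varphi(r)+\varepsilon r$ and let $\varepsilon\to0$. We show that this can fail. For $V\in H^1(0,T)$, consider
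\[
J(u,V)=\frac12\|u-U\|^2_{L^2(Q_T)}+\frac\beta2\|V\|^2_{H^1(0,T)} .
\]
For fixed $u_0$ and $u_D$, and for $\varepsilon\ge0$, let $J_\varepsilon$ be the infimum of $J$ over all controls and all weak solutions of \eqref{P} with $\varphi(r)+\varepsilon r$ in place of $\varphi(r)$.

\begin{theorem}\label{control}
Assume (H1) and (H2), and let $u_0$ and $u_D$ be given by Theorem~\ref{main}. There are a H\"older continuous target $U$ and constants $D,\beta_0>0$ such that, for $0<\beta\le\beta_0$,
\[
J_0\le D/2,\qquad J_\varepsilon\ge D\quad\text{for all }\varepsilon>0 .
\]
Moreover, if a solution of \eqref{P} has $J(u,V)<D$, then \eqref{P} has more than one weak solution for that control $V$. This applies in particular to every optimal control.
\end{theorem}

\begin{proof}
Let $U$ be the non-planar saturation of Theorem~\ref{main}, and let $V_*$ be its control. Let $2D>0$ be the squared distance in $L^2(Q_T)$ from $U$ to the functions independent of $x$. Every planar state has cost at least $D$. On the other hand, $J(U,V_*)\le D/2$ for small $\beta$.

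For every $V$ and every $\varepsilon\ge0$ there is a planar weak solution $(u^\flat,p^\flat)$. Indeed, $u^\flat$ is the solution, with values in $[0,c_0]$, of the scalar Dirichlet problem for $u_t+Vu_y=(u^m+\varepsilon u)_{yy}$, and $\partial_yp^\flat=-V/d(u^\flat)$. A state with cost below $D$ is not planar, so this proves the last assertion.

Now let $\varepsilon>0$, let $(u,p)$ be any weak solution with the same control, and put $w=u-u^\flat$. The pressure equations give $\|\nabla(p-p^\flat)\|_{L^2}\le C|V|\,\|w\|_{L^2}$. Define $z\in H^1_\Gamma$ by $\int\nabla z\cdot\nabla\zeta=\int w\zeta$ for all $\zeta\in H^1_\Gamma$. Testing the difference of the saturation equations with $z$ gives
\[
\frac12\frac d{dt}\|\nabla z\|_{L^2}^2+\varepsilon\|w\|_{L^2}^2\le C|V|\,\|w\|_{L^2}\|\nabla z\|_{L^2}.
\]
By Gronwall's lemma, $w=0$. So every state of the regularized problem is planar, and $J_\varepsilon\ge D$.
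\end{proof}

\end{document}
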